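# Structured Realization with an Unknown Delay: Sharp Rates and an Optimal Three-Term Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well realizations $\widetilde C(\sum_{k=1}^K h_k(s)\widetilde A_k)^{-1}\widetilde B$ of order $n$ can approximate a stable single-input/single-output retarded system whose delay is only known to lie in an interval. The matrices may depend on the delay, but the functions $h_k$ may not. Errors are measured in $\mathcal L_p$, $2\le p\le\infty$, in the worst case over the interval. If $n^{-\alpha}$ is the optimal rate for rational models, then no family of $K$ meromorphic functions does better than $n^{-(K-1)\alpha}$, and families adapted to $n$ attain this rate. For fixed families of $K\ge3$ functions that contain a pure delay, the optimal rate is $n^{-(K-2)\alpha}$. In particular, a state-delay structure with a surmised delay does not improve on the rational rate. In contrast, the fixed family $(1,\,s,\,\cos\sqrt s/\cosh\sqrt s)$ attains the optimal three-term rate $n^{-2\alpha}$ with real, stable realizations.

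**AMS(MOS) subject classification:** 93B15, 41A25, 93C43

## 1 Introduction

Systems with transport or delayed feedback are hard to approximate by rational transfer functions, because their frequency responses keep oscillating at high frequencies. Schulze, Unger, Beattie, and Gugercin [18] therefore extended the Loewner framework [14] to realizations built from prescribed functions $h_1,\dots,h_K$. The modeler surmises these functions, and the coefficient matrices are computed from data. In the delay examples of [18] the structured models clearly outperform rational ones. There, however, the surmised delays are exactly those of the system, and a modeler who has only data will rarely know them exactly.

**Example 1.1.** A signal travels along a pipe and is recorded by a first-order sensor, so that
$$H_\theta(s)=\frac{e^{-\theta s}}{s+1}.$$
The travel time $\theta$ is known to lie between $0.9$ and $1.1$. Rational models of order $n$ achieve an $\mathcal H_\infty$ error of order $1/n$. It is natural to surmise the structure $(1,s,e^{-s})$ and hope that the matrices absorb the mismatch. We ask whether this improves the rate, and whether three other functions would do better. ○

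We answer these questions for every $K$. The lower bounds hold for all function families and all coefficient matrices, so they limit any refinement of the method in [18] that works with a prescribed structure. In Example 1.1 the natural structure leaves the worst-case rate at $1/n$. The best rate for three functions is $1/n^2$, and it is attained by a structure that contains no delay.

Section 2 fixes the setting and reviews earlier work. Section 3 proves the lower bounds and constructs realizations that match them. Section 4 applies the results to examples.

## 2 Problem Setting

A *structure* is a family $\mathbf h=(h_1,\dots,h_K)$ of $K\ge2$ linearly independent meromorphic functions on $\mathbb C$. We write $\mathcal R_n(\mathbf h)$ for the set of scalar transfer functions
$$\widetilde H(s)=\widetilde C\Big(\sum_{k=1}^K h_k(s)\widetilde A_k\Big)^{-1}\widetilde B,\qquad \widetilde A_k\in\mathbb C^{n\times n},\quad \widetilde B,\widetilde C^T\in\mathbb C^n, \tag{2.1}$$
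where the determinant does not vanish identically. These sets increase with $n$. A realization is *stable* if $\sum h_k\widetilde A_k$ is analytic and nonsingular in the closed right half-plane and $\widetilde H$ is bounded there. Our lower bounds require neither stability nor real matrices.

The structure *contains the delay* $\tau>0$ if $e^{-\tau s}$ is a quotient of two elements of $\operatorname{span}\mathbf h$. This holds for the state delay, neutral delay, and acoustic structures of [18].

The systems to be approximated are
$$\dot x(t)=M_0x(t)+M_1x(t-\theta)+b_0u(t)+b_1u(t-\theta),\qquad y(t)=c_0^Tx(t), \tag{2.2}$$
with fixed real coefficients and $x(t)\in\mathbb R^N$. The delay ranges over $J=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. The transfer function is $H_\theta(s)=\Phi(s,e^{-\theta s})$ with
$$\Phi(s,z)=c_0^T(sI-M_0-zM_1)^{-1}(b_0+zb_1)=\sum_{j\ge1}P_j(z)s^{-j}. \tag{2.3}$$
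Here $P_j(z)=c_0^T(M_0+zM_1)^{j-1}(b_0+zb_1)$, and the series converges uniformly for bounded $z$ and large $|s|$. We assume throughout that

1. $\det(sI-M_0-e^{-\theta s}M_1)\ne0$ for $\operatorname{Re}s\ge0$ and $\theta\in J$;
2. $\Phi$ depends on $z$.

Let $\kappa$ be the first index for which $P_\kappa$ is not constant. Fix $p\in[2,\infty]$ and put
$$\alpha=\kappa-\frac1p,\qquad E_n(\theta,\mathbf h)=\inf_{\widetilde H\in\mathcal R_n(\mathbf h)}\|H_\theta-\widetilde H\|_{\mathcal L_p(i\mathbb R)}.$$
The map $\theta\mapsto H_\theta$ is continuous into $\mathcal L_p$, so $E_n$ is continuous in $\theta$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on (2.2), $J$, $K$, and $p$. Table 2.1 summarizes what we prove.

**Table 2.1.** Exact order of $\max_{\theta\in J}E_n(\theta,\mathbf h)$.

| structure | error |
|---|---|
| rational, $(1,s)$ | $n^{-\alpha}$ |
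| state delay, $(1,s,e^{-\tau s})$ with $\tau$ fixed | $n^{-\alpha}$ |
| $(1,\,s,\,\cos\sqrt s/\cosh\sqrt s)$ | $n^{-2\alpha}$ |
| best fixed structure with $K\ge3$ that contains a delay | $n^{-(K-2)\alpha}$ |
| best structure with $K$ functions, allowed to depend on $n$ | $n^{-(K-1)\alpha}$ |

The closest earlier results concern the first row. Glover, Lam, and Partington [8, 9] found the asymptotics of the Hankel singular values of delay systems and the optimal $\mathcal L_\infty$ rates of their rational approximants. Recent work includes $\mathcal H_2$ lower bounds for discrete-time delays [2], best unimodular approximation of the exponential [11], and balanced truncation of delay equations [16]. All of these treat rational models. Hankel singular values give no bound for (2.1), since a realization of order one can already have a Hankel operator of infinite rank. Counting parameters does not help either, because the family $H_\theta$ has only one. We know of no earlier error bound from below that holds for all structures.

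A different response to an unknown delay is to fit it to the data [6], so that $\mathbf h$ depends on $\theta$. Proposition 3.8 gives the cost of the mismatch that remains after such a fit.

## 3 Optimal Rates for Structured Realizations

### 3.1 Rational Approximation of All-Pass Functions

Our constructions use one classical tool. We call a nonconstant meromorphic function $g$ *all-pass* if it is real on the real axis, $|g|\le1$ in the right half-plane, $g(s)g(-s)=1$, and $g(0)=1$. Then $g(i\omega)=e^{-i\psi(\omega)}$ with an increasing phase $\psi$ and $\psi(0)=0$. Foster's reactance theorem [7], in its form for meromorphic functions [13, Chapter VII], states that
$$\phi(s):=\frac{1-g(s)}{1+g(s)}=\int\frac{s}{1+ts^2}\,d\mu(t). \tag{3.1}$$
The measure $\mu$ is positive and has mass $\psi'(0)/2$. It consists of atoms at the points $\omega_j^{-2}$, where $\psi(\omega_j)=(2j-1)\pi$ and $j\ge1$, and possibly an atom at $0$.

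**Lemma 3.1.** *Let $g$ be all-pass, $X>0$, $\varrho>1$, and $L\in\mathbb N$. Put $\Delta=X\psi'(0)\varrho^{-4L}/(1-\varrho^{-2})$. There is a rational all-pass function $r$ of degree at most $\psi(\varrho X)/\pi+2L+1$ such that*
$$|r(s)-g(s)|\le(1+|g(s)|)^2\Delta\qquad\text{whenever }|s|\le X\text{ and }(1+|g(s)|)\Delta\le1 .$$

*Proof.* Keep the atoms of $\mu$ with $\omega_j<\varrho X$. There are at most $(\psi(\varrho X)/\pi+1)/2$ of them. The rest of $\mu$ lives on $[0,(\varrho X)^{-2}]$. Replace it by its Gauss quadrature rule, a positive measure on that interval with at most $L$ atoms and the same moments up to order $2L-1$.

The new measure defines, by (3.1), an odd rational function $\phi_r$ with positive real part in the right half-plane. Hence $r=(1-\phi_r)/(1+\phi_r)$ is all-pass and has the stated degree. Expanding $(1+ts^2)^{-1}$ to $2L$ terms gives $|\phi-\phi_r|\le\Delta$ for $|s|\le X$. Finally,
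$$r-g=\frac{2(\phi-\phi_r)}{(1+\phi)(1+\phi_r)},\qquad |1+\phi|\ge\frac2{1+|g|},\qquad |1+\phi_r|\ge\frac1{1+|g|}$$
at the points in question. At poles of $\phi$ in the disc we have $r=g=-1$. ∎

### 3.2 A Sum Rule for Arbitrary Structures

Let $V_m$ be the span of all products of $m$ functions from $\mathbf h$, with $V_0=\mathbb C$. Put
$$D_m=\dim V_m,\qquad B_m=\binom{m+K-1}{K-1},$$
and set $B_m=0$ for $m<0$. We need only the following facts about realizations. The first is a classical property of Hilbert functions.

**Lemma 3.2.** *Let $1\le n\le m$.*

1. *We have $D_m\le B_m$ and $D_{m-n}/D_m\ge B_{m-n}/B_m\ge1-(K-1)n/m$.*
2. *For each $\widetilde H\in\mathcal R_n(\mathbf h)$ there is a subspace $U\subset V_m$ with $\dim U=D_{m-n}$ and $\widetilde HU\subset V_{m-1}$.*

*Proof.* Call $a\in\mathbb N_0^K$ standard if $\mathbf h^a$ is not a linear combination of lexicographically earlier monomials of the same degree. There are $D_m$ standard exponents of degree $m$. Multiplication by $h_k$ preserves the ordering, so lowering a positive entry of a standard exponent gives a standard exponent. Summing over standard exponents,
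$$mD_m=\sum_{|a|=m}\sum_k a_k\le\sum_{|b|=m-1}\sum_k(b_k+1)=(m+K-1)D_{m-1}.$$
Since $mB_m=(m+K-1)B_{m-1}$, the ratio $D_m/B_m$ is nonincreasing. Moreover, $B_{m-n}/B_m=\prod_{j=1}^{K-1}(1-\frac n{m+j})$. This proves the first statement.

Let $q\in V_n\setminus\{0\}$ be the determinant in (2.1). Cramer's rule gives $q\widetilde H\in V_{n-1}$, so we may take $U=qV_{m-n}$. ∎

Let $I\subset\mathbb R$ be a compact interval of length $|I|>0$. We regard meromorphic functions as functions of $\omega\in I$ through $s=i\omega$. Nothing is known about the size of the $h_k$ on $I$. However, the inclusion $\widetilde HU\subset V_{m-1}$ survives multiplication by a weight, and we choose one that spreads $V_m$ evenly over $I$. This is the radial isotropic position of [19, 3, 4]. Its use for lower bounds goes back to Forster [4].

**Lemma 3.3.** *There is a measurable $w$, positive almost everywhere, such that $wV_m$ has an orthonormal basis $u_1,\dots,u_{D_m}$ in $L_2(I)$ with*
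$$\sum_j|u_j(\omega)|^2=D_m/|I|\qquad\text{almost everywhere.}$$

*Proof.* Write $D=D_m$. Evaluate a basis of $V_m$ at $i\omega$ and normalize to get a unit vector $v(\omega)\in\mathbb C^D$. For each unit vector $x$ we have $x^*v\neq0$ almost everywhere. By compactness of the unit sphere, there is $\delta\in(0,1)$ such that $\{|x^*v|<\delta\}$ has measure at most $|I|/(2D)$ for all unit $x$.

Let $G$ be positive definite with determinant one and largest eigenvalue $\lambda$. Its smallest eigenvalue is at least $\lambda^{1-D}$, so
$$\frac1{|I|}\int_I\log(v^*Gv)\,d\omega\ge\Big(1-\frac1{2D}\Big)\log(\lambda\delta^2)+\frac{1-D}{2D}\log\lambda\ge\frac12\log\lambda+2\log\delta .$$
The left side therefore attains its minimum at some $G$. Put $y=G^{1/2}v/\|G^{1/2}v\|$. Differentiating along $G^{1/2}e^{tA}G^{1/2}$ gives $\int_Iy^*Ay\,d\omega=0$ for every Hermitian $A$ of trace zero. Hence $\int_Iyy^*d\omega$ is $|I|/D$ times the identity. The entries of $\sqrt{D/|I|}\,y$ form the required basis. ∎

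Put $e_\theta(\omega)=e^{-i\theta\omega}$. For a bounded function $f$ and a finite-dimensional space $Y\subset L_2(I)$ with orthogonal projector $\Pi_Y$, define
$$S(f,Y)=\sum_j\|\Pi_Y(fu_j)\|^2 .$$
This squared Hilbert–Schmidt norm does not depend on the orthonormal basis of $wV_m$, and neither does $\sum|u_j|^2$. If $(y_l)$ is an orthonormal basis of $Y$, Plancherel's theorem gives
$$\int_{\mathbb R}S(e_\theta,Y)\,d\theta=2\pi\sum_{j,l}\int_I|u_j|^2|y_l|^2\,d\omega=\frac{2\pi D_m\dim Y}{|I|}. \tag{3.2}$$
Every delay that a small realization can imitate makes the integrand large. This limits the measure of the set of such delays.

**Theorem 3.4 (Sum rule).** *Let $\mathbf h$ be any structure and $0<\varepsilon<1$. Let $n(\theta)\in\mathbb N\cup\{\infty\}$ be the least $n$ for which some $\widetilde H\in\mathcal R_n(\mathbf h)$ satisfies $\sup_I|\widetilde H-e_\theta|<\varepsilon$. Then, for every $m\ge1$,*
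$$\int_{\mathbb R}B_{m-n(\theta)}\,d\theta\le\frac{2\pi}{(1-\varepsilon^2)|I|}\,B_mB_{m-1}. \tag{3.3}$$
*For no $K$ and $I$ can $2\pi$ be replaced by a smaller constant.*

*Proof.* The sets $\{n(\theta)\le n\}$ are open, so the integrand is measurable. Let $Y=L_2(I)\cap wV_{m-1}$. If $n(\theta)\le m$, take $\widetilde H$ as in the definition of $n(\theta)$ and $U$ from Lemma 3.2. A unit vector $x\in wU$ satisfies $\widetilde Hx\in Y$, and hence $\|\Pi_Y(e_\theta x)\|^2\ge1-\varepsilon^2$. Therefore
$$S(e_\theta,Y)\ge(1-\varepsilon^2)D_{m-n(\theta)}\ge(1-\varepsilon^2)\frac{D_m}{B_m}B_{m-n(\theta)} .$$
Now (3.2) and $\dim Y\le B_{m-1}$ give (3.3).

For sharpness, fix $0<\tau_1<2\pi/|I|$. Let $\tau_j=(2m+1)^{j-1}\tau_1$, $z_j=e^{-\tau_js}$, and $\mathbf h=(1,z_1,\dots,z_{K-1})$. On $I$ the function $z_1$ traces a proper arc of the unit circle. By Runge's theorem and compactness, every $e_\delta$ with $0\le\delta\le\tau_1$ is within less than $\varepsilon$ of a polynomial in $z_1$ of degree at most $L$, where $L$ does not depend on $\delta$ or $m$.

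For $a\in\mathbb Z^{K-1}$ put $\|a\|=\max(\sum a_j^+,\sum a_j^-)$. The monomial $z^a$ is a product of $\|a\|$ quotients $h_k/h_{k'}$. Starting from $\xi_0=u$, each quotient is realized by one equation
$$h_{k'}\,\xi_j=h_k\,\xi_{j-1}. \tag{3.4}$$
A further $L$ equations produce the powers of $z_1$. Hence $n(a\cdot\tau+\delta)\le\|a\|+L+1$.

The intervals $a\cdot\tau+[0,\tau_1)$ with $\|a\|\le m$ are disjoint. The number $B_{l-\|a\|}$ counts the pairs of monomials in $z$ of degree at most $l$ whose quotient is $z^a$, so $\sum_aB_{l-\|a\|}=B_l^2$. The integral in (3.3) is thus at least $\tau_1B_{m-L-1}^2$. Let $m\to\infty$, and then $\tau_1\to2\pi/|I|$ and $\varepsilon\to0$. ∎

The argument is an analogue, for subspaces, of the proof of the Rogers–Shephard inequality [17], which integrates the overlap of a convex body with its translates. Comparing a trace with a dimension is also the method of Landau's density theorem [12].

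### 3.3 Lower Bounds for Delay Systems

For the system (2.2), the delay first appears in the term $P_\kappa(e^{-\theta s})s^{-\kappa}$. We isolate this term on a band of high frequencies.

**Theorem 3.5.** *For every structure with $K$ functions, every $n\ge1$, and every $\eta>0$, the set $\Theta=\{\theta\in J:E_n(\theta,\mathbf h)<\eta\}$ has measure*
$$|\Theta|\le C\,n^{K-1}\eta^{1/\alpha}.$$
*If the structure contains the delay $\tau$, then*
$$|\Theta|\le C\,(1+\tau^{-1})\,n^{K-2}\eta^{1/\alpha}.$$
*The constant $C$ does not depend on the structure.*

*Proof.* Since $|\Theta|\le|J|$, it suffices to treat small $\eta$. Put
$$F(z)=P_\kappa(z)-P_\kappa(0)=\sum_{j=1}^\kappa\varphi_jz^j,\qquad R(s)=\sum_{j=1}^\kappa P_j(0)s^{-j},$$
and let $\beta_1=\sum|\varphi_j|$, $\beta_2=(\sum|\varphi_j|^2)^{1/2}>0$, and $F_\theta=F(e_\theta)$. Define $\Omega$ by $2^\kappa\Omega^\alpha\eta=\beta_2/8$. Take $I=[\Omega,2\Omega]$, and write $\|\cdot\|_*$ for the root mean square on $I$. Finally, let
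$$m=n\lceil4(K-1)\beta_1^2/\beta_2^2\rceil,\qquad Y=L_2(I)\cap ws^\kappa(V_{m-1}+RV_m),$$
with $w$ from Lemma 3.3. The space $Y$ does not depend on $\theta$, and $\dim Y\le2B_m$.

Let $\theta\in\Theta$. Choose $\widetilde H\in\mathcal R_n(\mathbf h)$ with error below $\eta$, and put $f=s^\kappa(\widetilde H-R)$. By (2.3) and Hölder's inequality,
$$\|f-F_\theta\|_*\le(2\Omega)^\kappa\Omega^{-1/p}\eta+C/\Omega=\beta_2/8+C/\Omega .$$
Also $\|F_\theta\|_*\to\beta_2$ uniformly on $J$ as $\Omega\to\infty$. For small $\eta$ we therefore have $\|f-F_\theta\|_*\le\beta_2/4$ and $\|F_\theta\|_*^2\ge\beta_2^2/2$.

Take $U$ from Lemma 3.2 and an orthonormal basis $(x_j)$ of $wU$. The function $\rho=\sum|x_j|^2$ satisfies $\rho\le D_m/|I|$ and $\int_I\rho=D_{m-n}$. Since $fx_j\in Y$,
$$\begin{aligned}
S(F_\theta,Y)&\ge\int_I|F_\theta|^2\rho-\int_I|F_\theta-f|^2\rho\\
&\ge D_m\|F_\theta\|_*^2-\beta_1^2(D_m-D_{m-n})-D_m\|F_\theta-f\|_*^2\\
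&\ge D_m\beta_2^2\big(\tfrac12-\tfrac14-\tfrac1{16}\big)\ge D_m\beta_2^2/8 .
\end{aligned}$$
The last line uses Lemma 3.2 and the choice of $m$. On the other hand, the Cauchy–Schwarz inequality gives $S(F_\theta,Y)\le\beta_2^2\sum_{j=1}^\kappa S(e_{j\theta},Y)$. Integration over $\Theta$ yields
$$|\Theta|\le\frac8{D_m}\sum_{j=1}^\kappa\int_{jJ}S(e_t,Y)\,dt. \tag{3.5}$$
By (3.2), this is at most $32\pi\kappa B_m/\Omega\le Cn^{K-1}\eta^{1/\alpha}$.

Now suppose $e^{-\tau s}=g_1/g_0$ with $g_0,g_1\in V_1$. Then
$$Y':=\sum_{l=0}^me_{l\tau}Y\ \subset\ g_0^{-m}ws^\kappa(V_{2m-1}+RV_{2m}),$$
so $\dim Y'\le2B_{2m}$. Multiplication by $e_{l\tau}$ is unitary, and hence $S(e_t,Y)\le S(e_{t+l\tau},Y')$ for $0\le l\le m$. Integrate over an interval of length $\tau$, sum over $l$, and apply (3.2) to $Y'$. The integral of $S(e_t,Y)$ over any such interval is then at most
$$\frac{4\pi D_mB_{2m}}{(m+1)\Omega}.$$
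Each $jJ$ is covered by at most $1+\kappa|J|/\tau$ of these intervals, so (3.5) gives the second bound. ∎

**Corollary 3.6.** *Let $d=K-1$, or let $d=K-2$ if $\mathbf h$ contains a delay $\tau$.*

1. *For every $n$, we have $E_n(\theta,\mathbf h)\ge c\,n^{-d\alpha}$ on at least half of $J$. The constant depends on $\mathbf h$ only in the second case, and only through $\tau$.*
2. *For fixed $\mathbf h$ and almost every $\theta\in J$, we have $E_n(\theta,\mathbf h)\ge(n^d\log^2n)^{-\alpha}$ for all large $n$.*

*Proof.* For the first statement, choose $\eta$ so that the bound in Theorem 3.5 equals $|J|/2$. For the second, the set on which $E_{2^{j+1}}<(2^{jd}\log^2 2^j)^{-\alpha}$ has measure $O(j^{-2})$. Apply the Borel–Cantelli lemma and the monotonicity of $E_n$. ∎

### 3.4 Structures Built from Delays

Both exponents in Corollary 3.6 are attained.

**Theorem 3.7.** *Consider the structures $\mathbf h=(1,s,e^{-\tau_1s},\dots,e^{-\tau_{K-2}s})$.*

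1. *For $K\ge2$ and every $n$, there are delays $\tau_j$ such that $E_n(\theta,\mathbf h)\le Cn^{-(K-1)\alpha}$ for all $\theta\in J$.*
2. *For $K\ge3$, the fixed delays $\tau_j=2^{(j-1)/(K-2)}$ give $E_n(\theta,\mathbf h)\le Cn^{-(K-2)\alpha}$ for all $n$ and all $\theta\in J$.*

*Proof.* Put $d=K-2$ and let $\nu$ be a large integer. Set $\Omega=\nu^{d+1}$ in the first case and $\Omega=\nu^d$ in the second. We first show that each $\theta\in J$ can be written as
$$\theta=a\cdot\tau+\delta,\qquad a\in\mathbb Z^d,\quad|a|\le C\nu,\quad0\le\delta\le C\nu/\Omega. \tag{3.6}$$
In the first case, take $\tau_j=\theta_+\nu^{-j}$ and expand $\theta/\theta_+$ in base $\nu$. In the second case with $d=1$, take $a=0$.

For $d\ge2$ we use the standard transference argument [5]. If $a\neq0$, then $a\cdot\tau$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$ whose conjugates are $O(|a|)$. Hence $|a\cdot\tau|\ge c|a|^{1-d}$. It follows that the lattice of vectors
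$$(\nu^{d-1}a\cdot\tau,\ a_2/\nu,\ \dots,\ a_d/\nu),$$
which has determinant one, has no nonzero vector shorter than a constant $c$. By Minkowski's second theorem, its covering radius is at most a constant $C_0$. A lattice point within $C_0$ of $(\nu^{d-1}\theta-C_0,0,\dots,0)$ gives (3.6).

Apply Lemma 3.1 to $g=e^{-\delta s}$ with $X=\Omega$, $\varrho=2$, and $L=\nu$, taking $r=1$ if $\delta=0$. Then $r$ has degree $O(\nu)$. The function $Z=e^{-(a\cdot\tau)s}r$ is unimodular on the imaginary axis and satisfies $|Z-e^{-\theta s}|\le C2^{-\nu}$ for $|\omega|\le\Omega$. A state space realization of $r$, followed by equations (3.4), realizes $Z$ with order $O(\nu)$. Using $N$ copies of it in
$$sx=M_0x+b_0u+Z\cdot(M_1x+b_1u),\qquad y=c_0^Tx,$$
we realize $\widetilde H=\Phi(s,Z(s))$ with order at most $C_1\nu$.

The resolvent in (2.3) at $z=e^{-\theta s}$ is bounded on the imaginary axis, uniformly in $\theta\in J$. Thus $|H_\theta-\widetilde H|\le C2^{-\nu}$ for $|\omega|\le\Omega$. For $|\omega|>\Omega$, the expansion (2.3) gives $|H_\theta-\widetilde H|\le C|\omega|^{-\kappa}$. The $\mathcal L_p$ error is therefore at most $C\Omega^{-\alpha}$. Take $\nu=\lfloor n/C_1\rfloor$, and use $\widetilde H=0$ for small $n$. ∎

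For the state-delay structure, the cost of a given mismatch can be computed with its exact constant. The same constant $1/\pi$ occurs for unimodular rational approximants in [11].

**Proposition 3.8.** *Let $\mathbf h=(1,s,e^{-\tau s})$, $\delta=\operatorname{dist}(\theta,\tau\mathbb Z)\in(0,\tau/2)$, and $0<\varepsilon\le\cos(\pi\delta/\tau)$. For $I=[-\Omega,\Omega]$, the order $n(\theta)$ of Theorem 3.4 satisfies*
$$\frac{\delta\Omega}\pi-1\le n(\theta)\le(1+o(1))\frac{\delta\Omega}{\pi}\qquad(\Omega\to\infty).$$

*Proof.* Write $\theta=a\tau\pm\delta$. Fix $\varrho>1$ and apply Lemma 3.1 to $e^{-\delta s}$ with $X=\Omega$ and $L=O(\log\Omega)$. The model $e^{-a\tau s}r^{\pm1}$, which need not be stable, has order at most $\varrho\delta\Omega/\pi+O(\log\Omega)$. Letting $\varrho\to1$ gives the upper bound.

Conversely, an approximant of order $n$ has the form $f(s,e^{-\tau s})/q(s,e^{-\tau s})$ with polynomials of degrees at most $n-1$ and $n$. Choose points $\omega_j=\omega_0+2\pi j/\tau\in I$, $0\le j\le l$, with $l\ge\tau\Omega/\pi-2$, at which the denominator does not vanish. At all of them $e^{-\tau s}$ has the same value $z$.

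The function $Q(\omega)=f(i\omega,z)\overline{q(i\omega,z)}$ is a polynomial of degree at most $2n-1$ in the real variable $\omega$. Put $\varphi=2\pi\delta/\tau$. Then $\arg Q(\omega_j)=-\theta\omega_j+\eta_j$ with $|\eta_j|<\arcsin\varepsilon\le(\pi-\varphi)/2$. The angle between consecutive values of $Q$ is therefore $|\mp\varphi+\eta_j-\eta_{j-1}|$, and these angles sum to at least $l\varphi-\pi$.

For uniformly distributed $t\in[0,2\pi]$, the real polynomial $\operatorname{Re}(e^{it}Q)$ has opposite signs at $\omega_{j-1}$ and $\omega_j$ with probability equal to that angle divided by $\pi$. Hence $2n-1\ge l\varphi/\pi-1$, which gives the lower bound. ∎

Asymptotically, the best use of the surmised delay is thus to split off its nearest multiple and treat the remainder rationally.

### 3.5 An Optimal Structure for the Case $K=3$

For $K=3$, the delay in the first part of Theorem 3.7 is of size $1/n$ and serves frequencies up to $n^2$. A structure that works for all $n$ should therefore delay the frequency $\omega$ by about $\omega^{-1/2}$. The all-pass function
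$$h(s)=\frac{\cos\sqrt s}{\cosh\sqrt s}=\prod_{j\ge1}\frac{\lambda_j-s}{\lambda_j+s},\qquad\lambda_j=(j-\tfrac12)^2\pi^2,$$
does this. We expand in its powers, with rational coefficients.

Expansions in powers of a rational all-pass function are due to Heuberger, Van den Hof, and Bosgra [10]. Placing $n^2$ coefficients in $O(n)$ equations is the device of Paterson and Stockmeyer [15], and it also appears in the two-variable realizations of [1]. The new ingredients are the choice of $h$ and the error estimate.

For $0<\gamma\le\frac12$ and $\kappa\in\mathbb N$, let $\mathcal A(\gamma,\kappa)$ be the set of functions $H$ that are analytic on the closed half-plane $\operatorname{Re}s\ge-\gamma$, are real for real $s$, and satisfy $|H(s)|\le(1+|s|)^{-\kappa}$ there. In the next theorem and its proof, constants depend only on $\gamma$ and $\kappa$.

**Theorem 3.9.** *For every $n$ there is a real Hurwitz polynomial $q$ of degree at most $Cn$ with the following property. For each $H\in\mathcal A(\gamma,\kappa)$ there are real polynomials $f_a$, depending linearly on $H$ and with $\deg f_a<\deg q$, such that*
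$$\widetilde H(s)=\sum_{a=0}^{2n-2}\frac{f_a(s)}{q(s)}\,h(s)^a \tag{3.7}$$
*satisfies*
$$|H(i\omega)-\widetilde H(i\omega)|\le Cn^{-2\kappa}\min\{1,\,n^2/|\omega|\}\qquad\text{for all }\omega\in\mathbb R. \tag{3.8}$$
*The function $\widetilde H$ has a real, stable realization of order at most $Cn$ with the structure $(1,s,h)$.*

*Proof.* For small $n$ we take $\widetilde H=0$, so assume that $n$ is large. Put $\Omega=n^2$. For real $y$ write
$$\zeta=-\gamma+iy,\qquad\ell=\ell(y)=\lfloor\sqrt{|y|}\rfloor+1 .$$
Then $|H(\zeta)|\le C\ell^{-2\kappa}$, and $\ell^2\le3\Omega$ for $|y|\le2\Omega$. In all estimates $s=i\omega$.

*Step 1: estimates for $h$.* We have
$$-\frac{h'(\xi)}{h(\xi)}=\sum_j\Big(\frac1{\lambda_j-\xi}+\frac1{\lambda_j+\xi}\Big).$$
If $|\operatorname{Re}\xi|\le\frac12$ and $\operatorname{Im}\xi=y$, both the real part and the modulus of the $j$th term are comparable to $\lambda_j/(\lambda_j^2+y^2)$. Splitting the sum at $j=\ell$ gives
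$$c/\ell\le\operatorname{Re}(-h'/h)(\xi)\le|(h'/h)(\xi)|\le C/\ell. \tag{3.9}$$
Consequently, the phase of $h$ satisfies $\psi(\omega)\le C\sqrt\omega$ for $\omega\geq 0$, and $e^{c/\ell}\le|h(\zeta)|\le C$. For $t=h(s)/h(\zeta)$ we obtain
$$|t|\le e^{-c/\ell},\qquad\text{and}\qquad|1-t|\ge c\,|s-\zeta|/\ell\quad\text{if }|s-\zeta|\le c_1\ell. \tag{3.10}$$
To see the second bound, integrate $h'/h$ along the segment from $\zeta$ to $s$. On this segment $\ell$ changes by at most a constant factor. By (3.9), the resulting logarithm of $t$ has modulus comparable to $|s-\zeta|/\ell$. This modulus is at most one when $c_1$ is small, and the bound follows.

*Step 2: truncation.* Let $\chi(y)$ equal $1$ for $|y|\le\Omega$ and $0$ for $|y|\ge2\Omega$, and be linear in between. Put
$$H_1(s)=\frac1{2\pi}\int\frac{\chi(y)H(\zeta)}{s-\zeta}\,dy .$$
For $\Omega\le X\le2\Omega$, apply Cauchy's formula to the right half-disc with center $-\gamma$ and radius $X$. If $s$ is not on its arc $\Gamma_X$, then
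$$\Big|H(s)-\frac1{2\pi}\int_{-X}^X\frac{H(\zeta)}{s-\zeta}\,dy\Big|\le|H(s)|\,\mathbf 1_{\{|s+\gamma|>X\}}+C\Omega^{-\kappa}\int_{\Gamma_X}\frac{|d\xi|}{|\xi-s|}.$$
Average over $X$. The integral on the left becomes $H_1$. The average of the arc integrals is at most $\Omega^{-1}$ times the area integral of $|\xi-s|^{-1}$ over $|\xi+\gamma|\le2\Omega$. Hence
$$|H(s)-H_1(s)|\le C\Omega^{-\kappa}\min\{1,\Omega/|\omega|\}. \tag{3.11}$$

*Step 3: a structured substitute for the Cauchy kernel.* Apply Lemma 3.1 to $h$ with $X=4\Omega$, $\varrho=2$, and $L=n$. We get a rational all-pass function $r$ of degree at most $Cn$. It satisfies $|r-h|\le2^{-n}$ at $\zeta$ for $|y|\le2\Omega$, and at $s$ for $|\omega|\le4\Omega$. Define the polynomials
$$v(t)=\frac1n\sum_{a=n}^{2n-1}t^a,\qquad T(t)=\frac{1-v(t)}{1-t}.$$
For $|t|<1$ they satisfy
$$|T(t)|\le2n,\qquad|v(t)|\le|t|^n\min\Big\{1,\frac2{n|1-t|}\Big\}.$$
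To localize in frequency, put
$$\sigma=-\ell+i\operatorname{sign}(y)\,\ell^2,\qquad W=\Big(\frac{\zeta-\sigma}{s-\sigma}\Big)^{2\kappa}.$$
Note that $|\zeta-\sigma|\le3\ell$ and $|s-\sigma|\ge\ell$, so $|W|\le C$. With $t=h(s)/h(\zeta)$, set
$$k(s,y)=\frac{1-W}{s-\zeta}+W\,\frac{r(\zeta)-r(s)}{h(\zeta)(s-\zeta)}\,T(t),\qquad\widetilde H(s)=\frac1{2\pi}\int\chi(y)H(\zeta)k(s,y)\,dy .$$

Both fractions in $k$ are strictly proper rational functions of $s$ without a pole at $\zeta$. Moreover, $T$ has degree $2n-2$. So $\widetilde H$ has the form (3.7), where $q$ is the denominator of $r$ multiplied by
$$\prod_{j=1}^{2n}\big((s+j)^2+j^4\big)^{2\kappa}.$$
The symmetry $y\mapsto-y$ makes the coefficients real.

*Step 4: the error for $|\omega|\le4\Omega$.* If $r$ is replaced by $h$, then $k$ becomes $(1-Wv(t))/(s-\zeta)$. Since $|s-\zeta|\ge\gamma$, this replacement changes $\widetilde H(s)$ by at most $Cn^32^{-n}$. By (3.10),
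$$|H(\zeta)||t|^n\le C\ell^{-2\kappa}e^{-cn/\ell}\le Cn^{-2\kappa}.$$
Therefore
$$|\widetilde H(s)-H_1(s)|\le Cn^32^{-n}+Cn^{-2\kappa}\int_{-2\Omega}^{2\Omega}\frac{|W|}{|s-\zeta|}\min\Big\{1,\frac2{n|1-t|}\Big\}\,dy .$$

We show that the integral is bounded. Where $|s-\zeta|\le c_1\ell$, the bounds (3.10) and $\ell\le2n$ show that the integrand is at most $C|s-\zeta|^{-2}$. This part contributes at most $C\pi/\gamma$.

Elsewhere $|s-\sigma|\le C|s-\zeta|$ and $|W|\le C\ell/|s-\sigma|$, so the integrand is at most $C\ell|s-\sigma|^{-2}$. Each value of $\ell$ is taken on a set of measure at most $4\ell$, and
$$|s-\sigma|^2\ge\ell^2+(|\omega|-\ell^2)^2\ge\ell^2\big(1+(\sqrt{|\omega|}-\ell)^2\big).$$
This part contributes at most $C\sum_\ell(1+(\sqrt{|\omega|}-\ell)^2)^{-1}\le C$. Thus $|\widetilde H-H_1|\le Cn^{-2\kappa}$.

*Step 5: the error for $|\omega|>4\Omega$.* Here $|s-\zeta|\ge|\omega|/2$ and $|s-\sigma|\ge|\omega|/4$, so $|H(\zeta)W|\le C|\omega|^{-2\kappa}$. Since $|r(s)|=1$ and $|T(t)|\le2n$, we have $|k-(s-\zeta)^{-1}|\le Cn|W|/|\omega|$. Hence
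$$|\widetilde H(s)-H_1(s)|\le Cn\Omega\,|\omega|^{-2\kappa-1}\le C\Omega^{-\kappa}\,\Omega/|\omega|.$$
Together with (3.11) and Step 4, this proves (3.8).

*Step 6: the realization.* Let $(A,b)$ be the real controllable companion pair of $q$. Choose real vectors $g_a$ with $f_a/q=g_a^T(sI-A)^{-1}b$. The equations
$$(sI-A)x=bu,\qquad\xi_a-h(s)\xi_{a+1}=g_a^Tx\quad(0\le a\le2n-2),$$
with $\xi_{2n-1}=0$ and output $\xi_0$, realize (3.7). Their order is $\deg q+2n-1$, and their determinant is a nonzero multiple of $q$. Since $|h|\le1$ in the right half-plane, the realization is stable. ∎

**Corollary 3.10.** *For $\mathbf h=(1,s,h)$ and the system (2.2),*
$$c\,n^{-2\alpha}\le\max_{\theta\in J}E_n(\theta,\mathbf h)\le C\,n^{-2\alpha}.$$
*The upper bound is attained by real, stable realizations, and the lower bound holds for every structure with three functions.*

*Proof.* The lower bound is Corollary 3.6. For $\theta\in J$, the characteristic roots with $\operatorname{Re}s\ge-\frac12$ lie in a fixed disc. By compactness, there is $\gamma\in(0,\frac12]$ such that none has real part $\ge-\gamma$.

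Choose a real linear combination $R_0$ of $(s+1)^{-j}$, $1\le j<\kappa$, whose expansion at infinity matches the first $\kappa-1$ terms of (2.3). Then $(H_\theta-R_0)/C\in\mathcal A(\gamma,\kappa)$ for all $\theta\in J$. The right side of (3.8) has $\mathcal L_p$ norm $O(n^{-2\alpha})$. Adding $R_0$ costs $\kappa-1$ states, and rescaling $n$ by a constant completes the proof. ∎

**Remark 3.11.** Since $q$ does not depend on $H$, the best $\mathcal H_2$ approximant of the form (3.7) solves a linear least-squares problem in $O(n^2)$ unknowns. To reach the accuracy (3.8) on all of $\mathcal A(\gamma,\kappa)$, on the order of $n^2$ data are necessary.

Indeed, take $\nu$ prescribed sampling points in the closed right half-plane, counted with multiplicity. Let $s_1,\dots,s_{2\nu}$ list them and their conjugates, and put $G(s)=\prod_j(s-s_j)/(s+\bar s_j+2\gamma)$. Then $\int_{\mathbb R}-\log|G(i\omega)|\,d\omega=4\pi\gamma\nu$, so $|G(i\omega)|\ge e^{-8\pi\gamma}$ on half of $[0,\nu]$. The two functions $\pm G(s)(3s+3)^{-\kappa}$ lie in $\mathcal A(\gamma,\kappa)$, produce the same data, and have $\mathcal L_p$ norm at least $c\nu^{-\alpha}$.

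The algorithm of [18] uses $Kn$ samples to build a model of order $n$ before truncation. With that many samples, its worst-case error on this class is at least $cn^{-\alpha}$ for every structure. ◇

## 4 Examples

We take $p=\infty$, so that $\alpha=\kappa$. The rates below are consequences of the theorems. We report no numerical experiments.

**Example 4.1 (Example 1.1 continued).** Here $P_1(z)=z$, so $\kappa=1$. The structures $(1,s,e^{-s})$ and $(1,s,se^{-s})$ contain a delay. By Corollary 3.6, their error is at least $c/n$ for half of the admissible travel times. For almost every travel time it is eventually at least $1/(n\log^2n)$. The structure $(1,s,h)$ has error $O(n^{-2})$ for all of them. Fixed delays give this rate with four functions, for instance $(1,s,e^{-s},e^{-\sqrt2s})$. ○

**Example 4.2.** The heated rod of [18, Example 4.3] has $M_0=L_N-D$, $M_1=D$, and $b_1=0$. Here $L_N$ is the negative definite discrete Laplacian, and $D$ is diagonal with entries $2\sin\xi_j>0$ at the grid points. The vectors $b_0$ and $c_0$ are positive multiples of the vector of ones.

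If $x\ne0$ solved the characteristic equation at a point with $\operatorname{Re}s\ge0$, then
$$\operatorname{Re}s\,\|x\|^2=x^*L_Nx-(1-\operatorname{Re}e^{-\theta s})\,x^*Dx<0,$$
a contradiction. So the rod is stable for every delay. Since $c_0^TDb_0>0$, we have $\kappa=2$.

With the correct delay, the state-delay structure reproduces the rod exactly at order $N$. If the delay is uncertain within an interval, however short, its worst-case error is of exact order $n^{-2}$, as for rational models. The structure $(1,s,h)$ gives $n^{-4}$, and no three functions give a better rate. ○

## 5 Conclusion

We have found the optimal worst-case rates of structured realizations for stable retarded systems with an unknown delay. With $K$ prescribed functions, the rational exponent can be multiplied by $K-1$ and by no more. If the structure is fixed and contains a pure delay, the best factor is $K-2$ for $K\ge3$. For $K=3$, the fixed structure $(1,s,\cos\sqrt s/\cosh\sqrt s)$ attains the factor two with real, stable models.

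As in [18], order means the size of the coefficient matrices and does not include the cost of simulating the functions $h_k$. For $K\ge4$, our structures that attain the factor $K-1$ depend on $n$. We leave open whether a fixed structure can do the same.
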